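# Certifying Uniqueness in Semi-Random Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for matrix completion rest on hypotheses that cannot be checked from the data: the hidden matrix is incoherent, and every entry had some chance of being revealed. We ask whether an algorithm can instead *prove* that its output is the only rank-$r$ matrix consistent with the observations. We give a nearly-linear time algorithm that does so. It is sound for every observation pattern and against all real rank-$r$ competitors, with no bound on their norm or coherence. It succeeds on any $\mu$-incoherent $d\times d$ matrix once entries are revealed with probability $p\gtrsim(\mu^2r^2+\mu r\log d)/d$, even if an adaptive adversary reveals more. To our knowledge, earlier efficient tests for a given matrix need $d^{2-O(1/r)}$ random entries. We also show that, under the planted clique conjecture, certifying a completion takes polynomially more samples than finding it.

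## 1 Introduction

When a learning algorithm returns an answer, can it tell whether the answer is right? An average-case guarantee says that the algorithm rarely errs on data from a specified model. A user with one data set seldom knows whether that model applies.

We study this issue for matrix completion, where a rank-$r$ matrix $M^\star\in\mathbb R^{d\times d}$ must be recovered from its entries on a set $\Omega$. The semi-random model of Cheng and Ge [5] weakens uniform sampling by letting each entry appear with its own unknown probability $p_{ij}\ge p$. Kelner, Li, Liu, Sidford and Tian [14] solve this problem to high accuracy in nearly-linear time. Their guarantee still needs the floor $p$ and the incoherence of $M^\star$. An incoherent output $M$ that fits every observation confirms neither hypothesis, and a very different rank-$r$ matrix might fit equally well.

Existing tools leave this possibility open.

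- **Dual certificates** [4] show that $M$ uniquely minimizes the nuclear norm, which is a different property. The partial matrix $\left(\begin{smallmatrix}1&?\\?&0\end{smallmatrix}\right)$ has one nuclear norm minimizer and infinitely many rank-one completions.
- **Rigidity tests** [15, 18] show that a *generic* matrix is determined by $\Omega$. They do not show that the matrix at hand avoids the exceptional set.
- **Elimination by minors** (see [15]) is sound for the matrix at hand, but it starts from a fully observed $r\times r$ submatrix. A random pattern is unlikely to contain one unless $p\gtrsim d^{-2/r}$.
- **Counting arguments** [21] show that uniqueness holds with high probability when $p\gtrsim\mu r\log(d)/d$. They give no witness for a particular $\Omega$.

This leads to our question.

*Can a fast algorithm prove, from nearly-linearly many entries, that no other rank-$r$ matrix fits the data?*

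### 1.1 Our results

We show that it can.

**Theorem 1** (informal, see Theorem 3). *There is an algorithm that takes $\Omega$ and a rank-$r$, $\mu$-incoherent candidate $M$, runs in time $|\Omega|\cdot\mathrm{poly}(\mu,r,\log d)$, and behaves as follows with high probability. On every input, it accepts only if:*

*(a) $M$ is the only matrix of rank at most $r$ with its values on $\Omega$;*

*(b) $M$ is the only matrix of any rank with these values and with leverage scores at most $\mu r/d$.*

*It accepts whenever $\Omega$ contains a random set of density $p\ge C(\mu^2r^2+\mu r\log d)/d$.*

After acceptance, either the rank bound or the leverage bound alone implies $M^\star=M$, and nothing need be assumed about how $\Omega$ arose. The guarantee is also stable. Every rank-$r$ matrix within $\nu\le\sigma_r(M)/(3d^{3/2})$ of $M$ on $\Omega$ is within $4\nu$ of $M$ in root mean square over all entries. The sampling rate and runtime do not involve the condition number.

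Finding $M^\star$ takes only $O(\mu r\log d)$ entries per row [11, 21], and uniqueness already holds at that rate [21]. Our second result says that efficient certification cannot match it.

**Theorem 2** (informal, see Theorem 4). *Assume the planted clique conjecture, and consider a polynomial-time certifier that works from $(\mu r)^a\,\mathrm{polylog}(d)$ uniformly random entries per row. Certifying (a) requires $a\ge 9/8$. Certifying (b) requires $a\ge2$.*

Thus the exponent in Theorem 1 is optimal for the two guarantees together. For (a) alone, we only locate it in $[9/8,2]$, although we prove that our type of certificate cannot be weakened by more than a constant factor (Proposition 4). The hard instances have rank polynomial in $d$.

### 1.2 Our techniques

In [14], reweightings of the observed entries certify the progress of individual descent steps. We use one reweighting to certify the final answer. It must be a spectral expander, and each of its rows and columns must approximately preserve norms on the corresponding span of $M$. Neither condition mentions a competitor. Our main technical contribution, Proposition 1, shows that they nevertheless control every competitor, with a loss governed by its rank *in excess of* $r$.

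### 1.3 Related work

**Deterministic conditions.** Expanding patterns are studied in [12], with error depending on a factorization norm, and in [3], for nuclear norm minimization. Our two conditions are, up to parameters, those under which Li, Liang and Risteski [17] analyze weighted alternating minimization. These works show that a particular algorithm finds $M$ and do not exclude coherent competitors. Cosse [7] obtains uniqueness for specially designed patterns.

**Semi-random models.** Reweighting the pattern to make it expand is due to [5]. Comparing matrices after discarding a few rows and columns comes from [13]. Our solver uses the idea of [14] to optimize over the bipartite matching polytope with the algorithm of [8].

**Scaling and hardness.** Lemma 1 sharpens the count in the leverage-reducing reweighting of Cohen et al. [6]. Combining rescaling with a spectral bound to control real matrices of unbounded norm goes back to Forster [9]. Worst-case hardness of completion is studied in [10]. Our reduction for (b) is analogous to those for certifying restricted isometry [16, 20].

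## 2 Technical overview

Let $X$ have rank $r$ and agree with $M$ on $\Omega$. Write $\rho=\mu r$, and let $\lambda$ measure the expansion of the weights.

**Rescaling a competitor.** Expansion is informative only about vectors that are spread out, and the rows of $X$ need not be. We shrink some columns until all leverage scores are $O(1/(\lambda d))$. This preserves agreement on $\Omega$ but forfeits the shrunken columns. If the row span of $X$ is within squared distance $h$ of that of $M$, we forfeit only $O(\lambda dh)$ columns. All but $O(\lambda dh)$ rows are then determined, on the remaining columns, by their observations.

**Shrinking the disagreement.** Suppose $X=M$ outside $\tau$ rows and columns. By incoherence, the common submatrix uses all but $\rho\tau/d$ of the rank available to $X$. On the good columns this forces $h=O(\rho\tau/d)$, so only $O(\lambda\rho\tau)$ rows can be bad. We then repeat the argument for columns. When $\lambda\rho$ is small, $\tau$ has decreased, so its least possible value is zero.

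**Hiding a second completion.** For the lower bound, we use lines over a finite field to alter a block-diagonal matrix in at most one entry per off-diagonal block without raising its rank. A planted clique can leave all of these entries unobserved.

## 3 Preliminaries

We write $J$ for the all-ones matrix, $\Lambda_t=\mathrm{diag}(t)$, and $A^+$ for the pseudoinverse. For a subspace $\mathcal L\subseteq\mathbb R^d$ with orthogonal projector $\Pi_{\mathcal L}$, its largest leverage score is $\ell(\mathcal L):=\max_j\|\Pi_{\mathcal L}e_j\|_2^2$. This is the least $\alpha\geq 0$ such that $y_j^2\le\alpha\|y\|_2^2$ for all $y\in\mathcal L$ and all $j$. Runtimes count arithmetic operations, and $C$ denotes a large universal constant.

**Definition 1** (Incoherence). A matrix is *$\rho$-spread* if its row and column spans both have $\ell\le\rho/d$. A rank-$r$ matrix is *$\mu$-incoherent* if it is $\mu r$-spread.

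**Definition 2** (Semi-random pattern). A *$p$-random* set $\Omega^\star\subseteq[d]^2$ includes each position independently with probability $p$. The observed set is any $\Omega\supseteq\Omega^\star$, possibly chosen after seeing $\Omega^\star$.

By coupling, this includes the model with $p_{ij}\ge p$. For $w\in\mathbb R^d_{\ge0}$, let
$$G_w(\mathcal L):=\Pi_{\mathcal L}(d\Lambda_w-I)\Pi_{\mathcal L}.$$
We call $w$ *$\epsilon$-faithful* to $\mathcal L$ if $\|G_w(\mathcal L)\|_{\rm op}\le\epsilon$. Equivalently, $d\sum_jw_jy_j^2\in(1\pm\epsilon)\|y\|_2^2$ for all $y\in\mathcal L$.

**Definition 3** (Certificate). Let $M$ have column span $\mathcal U$ and row span $\mathcal V$. A nonnegative $W\in\mathbb R^{d\times d}$ is a *$\lambda$-certificate* for $M$ if:

1. $\|W-J/d\|_{\rm op}\le\lambda$;
2. every row of $W$ is $\frac12$-faithful to $\mathcal V$, and every column is $\frac12$-faithful to $\mathcal U$.

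We write $\langle A,B\rangle_W:=d\sum_{i,j}W_{ij}A_{ij}B_{ij}$, with associated seminorm $\|\cdot\|_W$. Finally, $\mathcal P(\Omega)$ is the set of nonnegative matrices supported on $\Omega$ with row and column sums at most $2$. This is twice the bipartite matching polytope of $\Omega$.

## 4 Outline of proof of Theorem 1

The proof has three components, which we combine in Appendix D. The first is deterministic and is proved in Appendix B.

**Proposition 1.** *Let $M$ be $\rho$-spread of rank $r\ge1$, let $\sigma=\sigma_r(M)$, and let $W$ be a $\lambda$-certificate for $M$ with $0<\lambda\le10^{-5}/\rho$. Let $X$ be any matrix of rank at most $r+k$, where $k\ge0$, and put $\Delta=\|X-M\|_W$. Then there are $S,T\subseteq[d]$ with*
$$\|(X-M)_{S^c\times T^c}\|_F\le3\Delta,\qquad |S|+|T|\le10^4\lambda d\left(k+\frac{50\Delta^2}{\sigma^2}\right).$$

When $k=0$ and $\Delta$ is small, $S$ and $T$ must be empty. The other two components, proved in Appendix C, show that certificates exist and can be found quickly. Call a $\lambda$-certificate *strong* if it satisfies Definition 3 with $\lambda/2$ and $\frac14$ in place of $\lambda$ and $\frac12$.

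**Proposition 2.** *Let $M^\star$ be rank-$r$ and $\mu$-incoherent, $\rho=2\mu r$, and $\lambda=10^{-5}/\rho$. Let $\Omega^\star$ be $p$-random with*
$$p\ge \frac Cd\left(\mu^2r^2+\mu r\log\frac d\delta\right).\tag{1}$$
*With probability at least $1-\delta$, every rank-$r$ matrix $M$ satisfying*
$$\|M-M^\star\|_{\rm op}\le\frac{\sigma_r(M^\star)}{16d}\tag{2}$$
*is $\rho$-spread and has a strong $\lambda$-certificate in $\mathcal P(\Omega^\star)$.*

**Proposition 3.** *Let a $\rho$-spread matrix $M$ be given as a rank-$r$ factorization, let $m=|\Omega|\ge d$, and let $\lambda=10^{-5}/\rho$. There is an algorithm running in time $m\cdot\mathrm{poly}(\rho,\log\frac d\delta)$ that either rejects or returns some $W\in\mathcal P(\Omega)$. With probability at least $1-\delta$, any returned $W$ is a $\lambda$-certificate for $M$, and the algorithm does not reject if $\mathcal P(\Omega)$ contains a strong one.*

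## A Additional preliminaries

**Reducing leverage scores.** The reweighting of [6] changes at most $\dim(\mathcal L)/\alpha$ coordinates. We need to charge those coordinates only for their own original leverage.

**Lemma 1.** *For every subspace $\mathcal L$ and $\alpha>0$, there are $t\in[0,1]^d$ and $T\subseteq[d]$ such that $t=1$ off $T$, $\ell(\Lambda_t\mathcal L)\le\alpha$, and*
$$\alpha|T|\le\sum_{j\in T}\|\Pi_{\mathcal L}e_j\|_2^2.$$

*Proof.* Let $b_1,\dots,b_d\in\mathbb R^q$ be the rows of an orthonormal basis matrix for $\mathcal L$. For $\eta>0$, put $A(x)=\eta I+\sum_jx_jb_jb_j^\top$, and minimize
$$\log\det A(x)-\alpha\sum_j\log x_j\quad\text{over }x\in(0,1]^d.$$
The first term is bounded, so a minimizer $x$ exists. Write $A=A(x)$ and $T=\{j:x_j<1\}$. First-order optimality gives $x_jb_j^\top A^{-1}b_j\le\alpha$, with equality on $T$.

Let $A_0=\eta I+\sum_{j\notin T}b_jb_j^\top$. Since $A\preceq(1+\eta)I$,
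$$\alpha|T|=\mathrm{Tr}\big(A^{-1}(A-A_0)\big)\le q-\frac{\mathrm{Tr}A_0}{1+\eta}=\frac1{1+\eta}\sum_{j\in T}\|b_j\|_2^2.$$
Cauchy–Schwarz also gives $x_j\langle b_j,z\rangle^2\le\alpha z^\top Az$ for all $j$ and $z$. Let $\eta\to0$ along a sequence on which $T$ is constant and $x$ converges, and set $t_j=\lim\sqrt{x_j}$. The last inequality becomes $y_j^2\le\alpha\|y\|_2^2$ for all $y\in\Lambda_t\mathcal L$. ∎

**Comparing subspaces.** Let $\mathrm{dist}(\mathcal L,\mathcal V):=\|\Pi_{\mathcal L}-\Pi_{\mathcal V}\|_F^2$. Expanding both sides shows that
$$\mathrm{dist}(\mathcal L,\mathcal V)=\dim\mathcal L-\dim\mathcal V+2\|(I-\Pi_{\mathcal L})\Pi_{\mathcal V}\|_F^2.$$
Hence, if $\dim\mathcal V=r$ and $B\in\mathbb R^{d\times d}$ has all its columns in $\mathcal L$, or all its rows in $\mathcal L$, then
$$\dim\mathcal L-r\ \le\ \mathrm{dist}(\mathcal L,\mathcal V)\ \le\ \dim\mathcal L-r+2\|\Pi_{\mathcal V}-B\|_F^2.\tag{3}$$

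**Mixing.** The next estimate is standard; compare [3, 5, 17].

**Lemma 2.** *Suppose $\|W-J/d\|_{\rm op}\le\lambda$. Let $Y$ have rows in $\mathcal L$ and $Z$ have columns in $\mathcal K$, where $\ell(\mathcal L),\ell(\mathcal K)\le\alpha$. Then*
$$|\langle Y,Z\rangle_W-\langle Y,Z\rangle|\le\lambda d\alpha\|Y\|_F\|Z\|_F.$$

*Proof.* We have $Y_{ij}Z_{ij}=\langle a_i,b_j\rangle$ for $a_i=Y_{i:}\otimes\Pi_{\mathcal K}e_i$ and $b_j=\Pi_{\mathcal L}e_j\otimes Z_{:j}$. The left side is therefore at most $d\lambda(\sum_i\|a_i\|_2^2)^{1/2}(\sum_j\|b_j\|_2^2)^{1/2}$. The two sums are at most $\alpha\|Y\|_F^2$ and $\alpha\|Z\|_F^2$. ∎

## B From certificates to uniqueness

Throughout this section we assume the hypotheses of Proposition 1. They are invariant under transposition, so each lemma has a transposed version. Set
$$D=X-M,\qquad\alpha=\frac1{256\lambda d},$$
and note that $\rho/d\le\alpha/4$.

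### B.1 Transferring a certificate to a nearby subspace

**Lemma 3.** *Let $\mathrm{dist}(\mathcal L,\mathcal V)\le h$. There are $t\in[0,1]^d$ and sets $S_1,T_1$, with $|S_1|\le3\lambda dh$ and $|T_1|\le1024\lambda dh$, such that:*

1. *$t=1$ off $T_1$, and $\ell(\Lambda_t\mathcal L)\le\alpha$;*
2. *$W_{i:}$ is $\frac34$-faithful to $\Lambda_t\mathcal L$ for all $i\notin S_1$.*

*Proof.* Take $t$ and $T_1$ from Lemma 1. Then
$$\alpha|T_1|\le\sum_{j\in T_1}\Big(2\|\Pi_{\mathcal V}e_j\|_2^2+2\|(\Pi_{\mathcal L}-\Pi_{\mathcal V})e_j\|_2^2\Big)\le\frac\alpha2|T_1|+2h.$$
So $|T_1|\le4h/\alpha=1024\lambda dh$, and $\rho|T_1|/d\le h$.

Let $\mathcal L'=\Lambda_t\mathcal L$. The matrix $\Lambda_t\Pi_{\mathcal L}$ has columns in $\mathcal L'$, and
$$\|\Pi_{\mathcal V}-\Lambda_t\Pi_{\mathcal L}\|_F\le\|(I-\Lambda_t)\Pi_{\mathcal V}\|_F+\|\Pi_{\mathcal V}-\Pi_{\mathcal L}\|_F\le2\sqrt h.$$
Also $\dim\mathcal L'-r\le\dim\mathcal L-r\le h$. Thus (3) gives $\mathrm{dist}(\mathcal L',\mathcal V)\le9h$.

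Put $g_j=\Pi_{\mathcal L'}e_j$, $v_j=\Pi_{\mathcal V}e_j$, and $\Gamma_j=d(g_jg_j^\top-v_jv_j^\top)$. Both vectors have norm at most $\sqrt\alpha$, so $\|\Gamma_j\|_F\le2d\sqrt\alpha\|g_j-v_j\|_2$. Summing squares gives $\sum_j\|\Gamma_j\|_F^2\le36d^2\alpha h$. Now define
$$E_i:=G_{W_{i:}}(\mathcal L')-G_{W_{i:}}(\mathcal V)=\sum_j\Big(W_{ij}-\frac1d\Big)\Gamma_j.$$
Applying the spectral bound to each matrix coordinate separately,
$$\sum_i\|E_i\|_F^2\le36\lambda^2d^2\alpha h=\tfrac{9}{64}\lambda dh.$$
Hence $S_1=\{i:\|E_i\|_F>\frac14\}$ has size at most $3\lambda dh$. Every other row satisfies $\|G_{W_{i:}}(\mathcal L')\|_{\rm op}\le\frac12+\frac14$. ∎

### B.2 Recovering excluded rows

Call a pair $(S,T)$ a *cover* if $\|D_{S^c\times T^c}\|_F\le3\Delta$, and call $|S|+|T|$ its size. Let
$$\beta:=2200\lambda d\left(k+\frac{72\Delta^2}{\sigma^2}\right).$$
The next lemma discards $S$ altogether, at the price of a few new rows and columns.

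**Lemma 4.** *If $(S,T)$ is a cover of size $\tau$, there is a cover $(S',T\cup T')$ with $|S'|+|T'|\le\beta+\tau/10$.*

*Proof.* Let $P$ and $Q$ be the coordinate projections onto $S^c$ and $T^c$. Put $E=PDQ$, so that $\|E\|_F\le3\Delta$.

*Extending columns of $M$.* The operator $\Pi_{\mathcal U}(I-P)\Pi_{\mathcal U}$ on $\mathcal U$ is positive semidefinite with trace at most $\rho|S|/d$. Its eigenvectors with eigenvalue at most $\frac12$ therefore span a subspace $\mathcal U_0\subseteq\mathcal U$ of codimension at most $2\rho|S|/d$. For $u\in\mathcal U_0$ we have $\|Pu\|_2^2\ge\frac12\|u\|_2^2$.

Let $R=(P\Pi_{\mathcal U_0})^+$. Then $R$ has range $\mathcal U_0$, $\|R\|_{\rm op}\le\sqrt2$, and $RPu=u$ on $\mathcal U_0$. In particular, $(I-RP)M$ has rank at most $2\rho|S|/d$. The columns of $RE$ lie in $\mathcal U$, to which the columns of $W$ are $\frac12$-faithful, so
$$\|RE\|_F\le3\sqrt2\,\Delta,\qquad\|RE\|_W\le3\sqrt3\,\Delta.\tag{4}$$

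*Locating the rows of $X$.* Let $\mathcal L$ be the sum of the row spans of $XQ$ and $(I-RP)MQ$. Then $\dim\mathcal L\le r+k+2\rho|S|/d$. The matrix
$$Y_0:=DQ-RE=(I-RP)XQ-(I-RP)MQ$$
has rows in $\mathcal L$. Hence so does
$$M^+(XQ-Y_0)=M^+(MQ+RE)=\Pi_{\mathcal V}Q+M^+RE.$$
This last matrix is within $\sqrt{\rho|T|/d}+3\sqrt2\Delta/\sigma$ of $\Pi_{\mathcal V}$ in Frobenius norm. By (3),
$$\mathrm{dist}(\mathcal L,\mathcal V)\le h:=k+\frac{4\rho\tau}d+\frac{72\Delta^2}{\sigma^2}.$$

*Rescaling.* Apply Lemma 3 to $\mathcal L$ to obtain $t,S_1,T_1$, and let $\mathcal L'=\Lambda_t\mathcal L$. Vectors in $\mathcal L$ vanish on $T$, so we may reset $t$ to zero on $T$ without changing $\mathcal L'$.

Let $P_1$ be the coordinate projection onto $S_1^c$. By (3) with $B=P_1\Pi_{\mathcal U}$,
$$\mathrm{dist}(P_1\mathcal U,\mathcal U)\le2\rho|S_1|/d\le6\lambda\rho h\le h.$$
Apply the transposed Lemma 3 to $P_1\mathcal U$. It gives a scaling $s$, equal to $1$ off a set $S_2$ of at most $1024\lambda dh$ rows, and a set $T_2$ of at most $3\lambda dh$ exceptional columns. Reset $s$ to zero on $S_1$, and let $\mathcal K'=\Lambda_sP_1\mathcal U=\Lambda_s\mathcal U$. We now have three properties:

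- $\ell(\mathcal L')\le\alpha$ and $\ell(\mathcal K')\le\alpha$.
- Rows of $W$ outside $S_1$ are $\frac34$-faithful to $\mathcal L'$.
- Columns of $W$ outside $T_2$ are $\frac34$-faithful to $\mathcal K'$.

Let $H=\Lambda_sD\Lambda_t$. Scaling by factors in $[0,1]$ increases neither $\|\cdot\|_F$ nor $\|\cdot\|_W$. In particular, $\|H\|_W\le\Delta$.

*A crude bound.* Since $Q\Lambda_t=\Lambda_t$, we have $H=\Lambda_sY_0\Lambda_t+\Lambda_sRE\Lambda_t$. The first term has rows in $\mathcal L'$ and vanishes on the rows $S_1$. By faithfulness, its Frobenius norm is at most twice its $W$-norm. Using (4),
$$\|H\|_F\le2\big(\Delta+3\sqrt3\,\Delta\big)+3\sqrt2\,\Delta\le17\Delta.$$

*Restoring the constant.* Write $H=Y+Z$ with $Z=\Pi_{\mathcal K'}H$. The columns of $\Lambda_sM\Lambda_t$ lie in $\mathcal K'$, so
$$Y=(I-\Pi_{\mathcal K'})\Lambda_sXQ\Lambda_t$$
has rows in $\mathcal L'$. It vanishes on the rows $S_1$, because both $H$ and $\mathcal K'$ do. Corresponding columns of $Y$ and $Z$ are orthogonal. Faithfulness and Lemma 2 now give
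$$\Delta^2\ge\|Y+Z\|_W^2\ge\tfrac14\|Y\|_F^2+\tfrac14\|Z_{[d]\times T_2^c}\|_F^2-\tfrac2{256}\|Y\|_F\|Z\|_F\ge\tfrac14\|H_{[d]\times T_2^c}\|_F^2-\tfrac1{256}\|H\|_F^2.$$
Therefore $\|H_{[d]\times T_2^c}\|_F^2\le4(1+\frac{289}{256})\Delta^2\le9\Delta^2$.

Take $S'=S_1\cup S_2$ and $T'=T_1\cup T_2$. Outside the rows $S'$ and columns $T\cup T'$ we have $H=D$, so these sets form a cover. Finally,
$$|S'|+|T'|\le2200\lambda dh=\beta+8800\lambda\rho\tau\le\beta+\tau/10.\qquad∎$$

### B.3 Proof of Proposition 1

The pair $([d],[d])$ is a cover. Choose a cover $(S,T)$ of least size $\tau$. Lemma 4 gives a cover $(S',T\cup T')$ of size at most $\tau+a$, where
$$a:=|S'|+|T'|\le\beta+\tau/10.$$
Applying the transposed lemma to this cover gives a cover $(S'\cup S'',T'')$ with $|S''|+|T''|\le\beta+(\tau+a)/10$. By minimality,
$$\tau\le a+\beta+\frac{\tau+a}{10}\le2.1\beta+0.21\tau.$$
Hence $\tau\le3\beta\le10^4\lambda d(k+50\Delta^2/\sigma^2)$. ∎

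## C Computing certificates

### C.1 Existence

*Proof of Proposition 2.* Let $W^\star$ be the indicator matrix of $\Omega^\star$ divided by $pd$. Let $\mathcal U^\star,\mathcal V^\star$ be the spans of $M^\star$. We use two concentration bounds.

- A $d\times d$ matrix with independent centered entries, bounded by $1$ and of variance at most $p$, has operator norm $O(\sqrt{pd}+\sqrt{\log(d/\delta)})$ with probability $1-\delta/3$ [2].
- A sum of independent positive semidefinite $r\times r$ matrices of norm at most $u$, with expectation $I$, is within $\frac18$ of $I$ except with probability $2re^{-\Omega(1/u)}$ [19].

Under (1), the first bound gives $\|W^\star-J/d\|_{\rm op}=O((pd)^{-1/2})\le\lambda/2$. The second applies to each row and column with $u=\mu r/(pd)$, and shows that it is $\frac18$-faithful to $\mathcal V^\star$ or $\mathcal U^\star$, respectively. A scalar Chernoff bound gives $W^\star\in\mathcal P(\Omega^\star)$. By a union bound, all of these hold with probability $1-\delta$.

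Now let $M$ satisfy (2) and have row span $\mathcal V$. Since the two spans have equal dimension,
$$\|\Pi_{\mathcal V}-\Pi_{\mathcal V^\star}\|_{\rm op}=\|\Pi_{\mathcal V^\star}(I-\Pi_{\mathcal V})\|_{\rm op}=\|(M^\star)^+(M^\star-M)(I-\Pi_{\mathcal V})\|_{\rm op}\le\frac1{16d}.$$
This gives $\ell(\mathcal V)\le2\mu r/d$. Each row $w$ of $W^\star$ has $\|d\Lambda_w-I\|_{\rm op}\le d$, so $\|G_w(\mathcal V)-G_w(\mathcal V^\star)\|_{\rm op}\le\frac18$. Thus $w$ is $\frac14$-faithful to $\mathcal V$. The same argument applies to columns. ∎

### C.2 Finding a certificate by matchings

*Proof of Proposition 3.* Compute orthonormal bases $U,V\in\mathbb R^{d\times r}$ for the spans of $M$, and note that $r\le\rho$. Let $\mathcal A(W)$ be the block-diagonal matrix with the *global* block
$$\frac1\lambda\begin{pmatrix}0&W-J/d\\(W-J/d)^\top&0\end{pmatrix}$$
and the *local* blocks $\pm2V^\top(d\Lambda_{W_{i:}}-I)V$ and $\pm2U^\top(d\Lambda_{W_{:j}}-I)U$ for $i,j\in[d]$. It has dimension $n=2d+4dr$, is affine in $W$, and has spectrum symmetric about zero.

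A matrix $W\ge0$ is a $\lambda$-certificate exactly when $\|\mathcal A(W)\|_{\rm op}\le1$, and it is strong exactly when this norm is at most $\frac12$. On $\mathcal P(\Omega)$ we have $\|W\|_{\rm op}\le2$, and the local blocks have norm at most $4\rho$. So $\|\mathcal A(W)\|_{\rm op}\le\omega:=3/\lambda$ there.

*Outer loop.* We use the matrix multiplicative weights bound [1]. If $A_1,\dots,A_N$ are symmetric with norm at most $\omega$, $\eta\le1/\omega$, and $Y_t=\exp(\eta\sum_{s<t}A_s)$, then
$$\lambda_{\max}\Big(\frac1N\sum_tA_t\Big)\le\frac1N\sum_t\frac{\langle Y_t,A_t\rangle}{\mathrm{Tr}Y_t}+\eta\omega^2+\frac{\log n}{\eta N}.$$
Take $\eta=1/(16\omega^2)$, $N=\lceil256\omega^2\log n\rceil$ and $A_t=\mathcal A(W_t)$. Here $W_t$ minimizes the linear function
$$f_t(W)=\langle Y_t,\mathcal A(W)-\mathcal A(0)\rangle/\mathrm{Tr}Y_t$$
over $\mathcal P(\Omega)$ to additive error $\frac18$. If a strong certificate exists, the average $\overline W$ of the $W_t$ satisfies
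$$\|\mathcal A(\overline W)\|_{\rm op}\le\tfrac12+\tfrac18+\tfrac1{16}+\tfrac1{16}=\tfrac34.$$

*Approximating $f_t$.* We have $|f_t|\le2\omega$ on $\mathcal P(\Omega)$. The exponent of $Y_t^{1/2}$ has norm $O(\omega\log n)$. A Taylor polynomial of degree $O(\omega\log n)$ in this exponent therefore gives a matrix $F$ such that $\widetilde Y=F^2$ lies between $(1\pm\frac1{400\omega})Y_t$. Substituting $\widetilde Y$ in the numerator changes $f_t$ by at most $0.005$.

We form the $r\times r$ local blocks of $\widetilde Y$ explicitly. The global block contributes $\frac2\lambda\widetilde Y_{i,d+j}$ to the coefficient of $W_{ij}$ in the numerator, and $\widetilde Y_{i,d+j}$ is an inner product of two rows of $F$. A fresh Johnson–Lindenstrauss sketch with $O(\lambda^{-2}\log\frac{dN}\delta)$ columns estimates all these inner products to within
$$\tfrac\lambda{400}\big(\widetilde Y_{ii}+\widetilde Y_{d+j,d+j}\big),$$
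except with probability $\delta/(2N)$. Row and column sums in $\mathcal P(\Omega)$ are at most $2$, so these errors change $f_t$ by at most $0.01\,\mathrm{Tr}\widetilde Y/\mathrm{Tr}Y_t$.

One multiplication by the global exponent costs $O(m)$. Thus, in time $m\cdot\mathrm{poly}(\rho,\log\frac d\delta)$, we obtain a positive multiple of a linear function that is within $0.02$ of $f_t$ on $\mathcal P(\Omega)$.

*Minimizing $f_t$.* The vertices of $\mathcal P(\Omega)$ are twice the indicators of matchings. Discard edges with nonnegative coefficient and negate the other coefficients. The algorithm of [8] finds a $(1-\epsilon)$-approximate maximum weight matching in time $O(m\epsilon^{-1}\log\epsilon^{-1})$. With $\epsilon=1/(40\omega)$, the total additive error is at most $0.04+\epsilon(2\omega+0.02)<\frac18$.

*Final check.* The randomized power method uses $O(\log\frac n\delta)$ multiplications to give a lower estimate of $\|\mathcal A(\overline W)\|_{\rm op}$, accurate to a factor $0.9$ with probability $1-\delta/2$. Return $\overline W$ if the estimate is at most $\frac34$, and reject otherwise. When the estimate is accurate, a returned matrix has $\|\mathcal A(\overline W)\|_{\rm op}\le\frac56$. ∎

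The certificate is an average of $O(\rho^2\log d)$ scaled matchings, however large $\Omega$ is. It can also be checked deterministically in polynomial time, by testing whether $\mathcal A(\overline W)\preceq I$.

## D Certified semi-random matrix completion

The algorithm $\mathsf{Certify}(\Omega,M,\rho,\delta)$ rejects unless $M$ is $\rho$-spread. It then runs the algorithm of Proposition 3 and accepts if a matrix is returned.

**Theorem 3.** *Let $M$ have rank $r\ge1$ and be given as a factorization, let $\rho\ge r$, and let $|\Omega|=m\ge d$. Then $\mathsf{Certify}$ runs in time $m\cdot\mathrm{poly}(\rho,\log\frac d\delta)$ and has the following properties.*

***Soundness.*** *On any input for which (a) or (b) fails, it accepts with probability at most $\delta$.*

*(a) Every $X$ of rank at most $r$ with $\nu:=\max_{(i,j)\in\Omega}|X_{ij}-M_{ij}|\le\sigma_r(M)/(3d^{3/2})$ satisfies $\|X-M\|_F\le4d\nu$.*

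*(b) No $\rho$-spread matrix other than $M$, of any rank, agrees with $M$ on $\Omega$.*

***Completeness.*** *Let $M^\star$ be rank-$r$ and $\mu$-incoherent, let $\rho=2\mu r$, and let $p$ satisfy (1). With probability at least $1-\delta$ over a $p$-random $\Omega^\star$, every input with $\Omega\supseteq\Omega^\star$ and $M$ satisfying (2) is accepted with probability at least $1-\delta$.*

*Proof.* The runtime and completeness follow from Propositions 2 and 3. For soundness, suppose $M$ is $\rho$-spread and has a $\lambda$-certificate $W$ supported on $\Omega$, with $\lambda=10^{-5}/\rho$. We derive (a) and (b).

For (a), the entries of $W$ sum to at most $(1+\lambda)d$, so $\Delta^2=\|X-M\|_W^2\le1.01d^2\nu^2$. Proposition 1 with $k=0$ gives
$$|S|+|T|\le\frac{5.05\,d^3\nu^2}{\rho\,\sigma_r(M)^2}<1.$$
Both sets are empty, and $\|X-M\|_F\le3\Delta\le4d\nu$.

For (b), let $X$ be $\rho$-spread and agree with $M$ on $\Omega$. By (a), we may assume that $X$ has rank $r+k$ with $k\ge1$. Proposition 1 shows that $X=M$ on $S^c\times T^c$, where $|S|+|T|\le kd/(10\rho)$.

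Consider the vectors in the column span of $X$ that are supported on $S$. Their projector has trace at most $\rho|S|/d$, which bounds their dimension. The same holds for the row span and $T$. Sylvester's rank inequality gives
$$\mathrm{rank}(X_{S^c\times T^c})\ge r+k-\frac{\rho(|S|+|T|)}d>r.$$
This is impossible for a submatrix of $M$. ∎

**Remark 1** (Obtaining the candidate). At rate (1), nuclear norm minimization recovers $M^\star$ with high probability [11, 21], and additional true entries preserve this. So completion and certification together take polynomial time. In the model and at the sampling rate of [14], their algorithm, run to sufficient accuracy and truncated to rank $r$, provides (2) in nearly-linear time. Its bounds then include logarithms of the condition number.

**Remark 2** (Noise). With noisy data, apply (a) with $\nu$ bounded by the noise level plus the largest observed residual of $M$. Some restriction in terms of $\sigma_r(M)$ is necessary. Otherwise a competitor could drop the weakest component of $M$ and use the freed rank to put an arbitrary value in an unobserved position.

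## E Lower bounds

### E.1 The expansion requirement is tight

**Proposition 4.** *For all integers $r\ge2$ and $\mu\ge1$, there is a rank-$r$, $\mu$-incoherent $M$ with a $\frac1{\mu(r-1)}$-certificate $W$, and a rank-$r$ matrix $X\ne M$ with $\|X-M\|_W=0$.*

*Proof.* With $I$ and $J$ of size $r\times r$, let
$$M_0=I\otimes J,\qquad X_0=J\otimes I,\qquad W_0=\frac{I\otimes I}r+\frac{(J-I)\otimes(J-I)}{r(r-1)}.$$
The matrices $M_0$ and $X_0$ agree on the support of $W_0$. The all-ones vector is an eigenvector of $W_0$ with eigenvalue $1$, and the other eigenvalues are $0$ and $\frac1{r-1}$. Each row and column of $W_0$ puts weight exactly $1/r$ on each of the $r$ index blocks of $M_0$, so it is $0$-faithful.

Pad $M_0$ and $X_0$ with zeros to dimension $d=\mu r^2$. Let $W$ equal $W_0/\mu$ on the original positions and $1/d$ elsewhere. Faithfulness is unchanged, the spectral error is divided by $\mu$, and the leverage scores are at most $1/r=\mu r/d$. ∎

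### E.2 Hardness of certification

The *planted clique conjecture* concerns $G(n,\frac12)$ and the same graph with a clique added on $\lceil n^{1/2-\epsilon}\rceil$ random vertices. It asserts that, for every fixed $\epsilon>0$, no randomized polynomial-time algorithm distinguishes them with constant advantage.

A *tester* is a randomized polynomial-time algorithm with input $(\Omega,M,\mu)$. It has *exponent $a$* if the following holds for some constant $c$. Whenever $M$ is rank-$r$ and $\mu$-incoherent, and $\Omega$ is $p$-random with $pd\ge c(\mu r)^a\log^cd$, it accepts with probability at least $\frac23$. It *excludes* a class of matrices if it accepts with probability at most $\frac13$ whenever some $X\ne M$ in the class agrees with $M$ on $\Omega$.

**Theorem 4.** *Assume the planted clique conjecture.*

1. *No tester of exponent $a<9/8$ excludes the matrices of rank at most $r$, even for $\mu=1$.*
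2. *No tester of exponent $a<2$ excludes the $\mu r$-spread matrices of rank at most $r+1$, even for $\mu=2$.*

The first part uses the following construction. Let $b\ge2$ be a power of two, let $q=b^2$, and identify $\mathbb F_q$ with $[b]\times[b]$ as a set. A *line* is an affine function $\mathbb F_q\to\mathbb F_q$. There are $q^2$ lines. For lines $f,g$ and $x,y\in[b]$, define
$$X_0[(f,x),(g,y)]=\mathbf 1[f(z)=g(z)],\qquad\text{where }z=(x,y).$$

**Lemma 5.** *The matrix $X_0$ has rank at most $q^2$. Its diagonal $b\times b$ blocks are all ones. Each off-diagonal block has at most one nonzero entry, and some have one.*

*Proof.* The block claims hold because distinct lines agree at no more than one point, and lines of different slopes agree at exactly one. For the rank, $X_0$ is the sum over $z=(z_1,z_2)\in\mathbb F_q$ and $w\in\mathbb F_q$ of the $q^2$ rank-one matrices
$$\mathbf 1[x=z_1,\ f(z)=w]\cdot\mathbf 1[y=z_2,\ g(z)=w].\qquad∎$$

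*Proof of Theorem 4. Part 1.* Choose $\epsilon\in(0,\frac14)$ with $a<\frac98-\frac\epsilon2$. Given a graph on $n$ vertices, let $b$ be the largest power of two that is at most $n^{1/8-\epsilon/2}$. Set $r=n$, $d=nb$ and $M=I_n\otimes J_b$, which is $1$-incoherent. Let $p=1-2^{-1/2}$. Then $pd=\Theta(r^{9/8-\epsilon/2})$, which exceeds the tester's requirement for large $n$.

Label each vertex $v$ with an independent uniform line $f_v$. For every pair $\{u,v\}$ whose labels are distinct and agree at a point $(x,y)$, designate the two positions
$$((u,x),(v,y))\quad\text{and}\quad((v,x),(u,y)).$$
Different pairs designate disjoint positions. We form $\Omega$ as follows.

- If $uv$ is an edge, omit both designated positions.
- If $uv$ is not an edge, sample each with probability $p$, conditioned on including at least one.
- Include every undesignated position independently with probability $p$.

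Since $(1-p)^2=\frac12$, the graph $G(n,\frac12)$ produces an exactly $p$-random set. The tester then accepts with probability at least $\frac23$.

Now suppose a clique of size $\lceil n^{1/2-\epsilon}\rceil$ is planted. There are only $q^2=b^4\le n^{1/2-2\epsilon}$ lines, so with probability $1-o(1)$ every line labels a clique vertex. Choose one such vertex for each line. These vertices index a direct summand of $M$ of rank $q^2$. Replace that summand by $X_0$.

By Lemma 5, the resulting matrix has rank at most $r$ and differs from $M$. It differs only at positions designated by clique edges, all of which are omitted. So the tester accepts with probability at most $\frac13+o(1)$, contradicting the conjecture.

*Part 2.* Choose $\epsilon\in(0,\frac14)$ with $a(\frac12+\epsilon)<1$. Set $s=\lfloor n^{1/2-\epsilon}\rfloor$, $r=\lfloor n/(4s)\rfloor$ and $d=2rs$. Let $M=(I_r\otimes J_s)\oplus0$. Its largest leverage score is $1/s=2r/d$, so $\mu=2$.

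Identify the rows and columns with two disjoint sets of $d$ vertices, and let $\Omega$ consist of the non-edges between them. For $G(n,\frac12)$ this set is $\frac12$-random. Since $\mu r=\Theta(d^{1/2+\epsilon})$, the tester accepts with probability at least $\frac23$.

With probability $1-o(1)$, a planted clique of size $\lceil n^{1/2-\epsilon/2}\rceil$ contains $s$ zero rows and $s$ zero columns of $M$. Adding an all-ones block there changes no observed entry and gives a $2r$-spread matrix of rank $r+1$. The tester accepts with probability at most $\frac13+o(1)$, again contradicting the conjecture. ∎
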